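\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sym}{\mathfrak{S}}

\title{Closed-form proximal mappings, the Moreau envelope and generalized linear-quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study which proper, lsc, convex functions on $\R^n$ have a proximal mapping given by a formula with finitely many cases. As a function of the prox-centre and the prox-parameter, the proximal mapping can be written with arithmetic operations and entire functions if and only if the function is piecewise linear-quadratic. The Moreau envelope is rational for infinitely many prox-parameters if and only if the function is generalized linear-quadratic. We also prove an Abel--Ruffini theorem, with no regularity or algebraicity assumed. On $\R,$ the proximal mapping has an elementary formula in the prox-centre and the prox-parameter if and only if the graph of the subdifferential lies on finitely many algebraic curves of degree at most four. On $\R^n$ the same criterion holds, with $n$-dimensional varieties, when the metric is also an input. In that case the envelope is, locally on a dense open set, a quadratic plus a function of at most three linear forms.
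\end{abstract}

\section{Introduction}\label{sec:intro}

A proximal method is only as practical as the evaluation of its proximal mapping, and much effort has gone into tables of functions for which this mapping is explicit \cite{CCPW,CP}. The basic entries are the generalized linear-quadratic functions. Planiden and Wang \cite{PW} computed their Moreau envelopes, developed their calculus, and proved that they are the only convex functions with a quadratic envelope. Gluing finitely many of them gives the piecewise linear-quadratic functions, whose proximal mappings are piecewise affine \cite{RW}. These characterizations prescribe the shape of the answer. Here we ask what can be said about a function if we only know that its proximal mapping can be written down.

For one fixed prox-parameter $r$ there is little to say, because every convex function with an $r$-Lipschitz gradient is a Moreau envelope \cite[Section 4.5]{PW}. Algorithms, however, need a formula in which $r$ is a variable. Variable metric methods \cite{BFO} need one that survives the addition of a quadratic. Both requirements turn out to be very rigid.

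The closest earlier results concern particular equations or assume algebraic data. Liouville showed that Kepler's equation has no elementary solution (see \cite{Ritt}), and Ritt described the elementary functions of one variable with elementary inverses \cite{Ritt25}. The Lambert function, which gives the proximal mapping of the entropy, is not Liouvillian \cite{BCDJ}. Galois groups and algebraic degrees of optimization problems are studied in \cite{Bajaj,DHOST}. Adly, Bourdin and Caubet \cite[Appendix A]{ABC} ruled out a class of universal formulas for the proximal mapping of a sum. We know of no earlier criterion that applies to every convex function. We prove
\begin{enumerate}
\item[(i)] that on $\R^n,$ the mapping $(y,r)\mapsto\Prox_f^r(y)$ has a formula in arithmetic operations and entire functions exactly when $f$ is piecewise linear-quadratic (Theorem \ref{thm:plq});
\item[(ii)] that $e_rf$ is rational for infinitely many $r$ exactly when $f$ is generalized linear-quadratic (Corollary \ref{cor:glq});
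\item[(iii)] that on $\R,$ the mapping $(y,r)\mapsto\Prox_f^r(y)$ has an elementary formula exactly when $\gra\partial f$ lies on finitely many curves of degree at most four, and a square-root formula exactly when the degrees can be taken at most two (Theorem \ref{thm:line});
\item[(iv)] that the criteria in (iii) hold on $\R^n,$ with $n$-dimensional varieties, when the metric is an input (Theorem \ref{thm:metric}).
\end{enumerate}
For $n\geq2$ and a scalar prox-parameter we do not classify the elementary formulas. Example \ref{ex:involute} shows that the degree criterion fails there.

The proofs use classical ideas from outside convex analysis. For (i) and (ii), we regard $\gra\partial f$ as a family of lines and study its focal points. This follows the theory of line congruences of order one \cite{Ran} and that of canal and Dupin hypersurfaces \cite{CR}. For (iii) and (iv), we use Liouville's device of varying the last transcendental in a formula \cite{Ritt}. We combine it with Burgers' equation to show that the subdifferential is algebraic, after which the uniform position theorem determines the Galois group.

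Section \ref{sec:prelim} defines formulas and records the results that we quote. Section \ref{sec:line} treats functions of one variable, and Section \ref{sec:space} contains the main results on $\R^n.$ Section \ref{sec:app} gives applications, and Section \ref{sec:conc} closes with the questions that remain.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The proper, lsc, convex functions on $\R^n$ form the set $\Gamma_0(\R^n).$ The symmetric, positive semidefinite and positive definite matrices form $S_n,$ $S_n^+$ and $S_n^{++},$ and $q_A(x)=\frac12\langle x,Ax\rangle.$ We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\C^n,$ and identify real analytic functions with their local holomorphic extensions. Varieties are complex and affine, and the degree of a variety is that of its projective closure. The Galois group of a finite field extension means that of its normal closure. The symmetric group is $\Sym_d.$

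\subsection{Moreau envelopes and proximal mappings}

For $f\in\Gamma_0(\R^n)$ and a \emph{metric} $M\in S_n^{++},$ put
$$e_Mf(y)=\min_x\left\{f(x)+q_M(x-y)\right\},$$
and let $\Prox_f^M(y)$ be the minimizer. When $M=r\Id$ we write $e_rf$ and $\Prox_f^r.$ It is convenient to work with $S=M^{-1}$ and
$$p_f(y,S)=M\left(y-\Prox_f^M(y)\right).$$
We abbreviate $p_f(y,t\Id)$ to $p_f(y,t),$ so that $t=1/r.$

\begin{fact}\label{fact:minty}\emph{(\cite[Theorems 2.26 and 12.15]{RW}, after a linear change of variables.)}
The vector $p_f(y,S)=\nabla e_Mf(y)$ is the unique $p$ with $(y-Sp,p)\in\gra\partial f.$ The mapping $(x,p)\mapsto x+Sp$ is a homeomorphism of $\gra\partial f$ onto $\R^n.$
\end{fact}

For $p=p_f(y,S)$ and $p'=p_f(y',S'),$ monotonicity gives
$$\langle S(p-p'),p-p'\rangle\leq\langle y-y'-(S-S')p',p-p'\rangle,$$
so $p_f$ is jointly continuous. By uniqueness,
\begin{equation}\label{eq:lines}
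p_f\big(y+Tp_f(y,S),S+T\big)=p_f(y,S)\qquad\mbox{if }S,\ S+T\in S_n^{++}.
\end{equation}

A function $f\in\Gamma_0(\R^n)$ is \emph{generalized linear-quadratic} if it is a convex polynomial of degree at most two plus the indicator function of an affine subspace. This is equivalent to the description by maximally monotone symmetric linear relations in \cite{PW}. It is \emph{piecewise linear-quadratic} if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two.

\begin{fact}\label{fact:glq}Let $f\in\Gamma_0(\R^n)$ and $r>0.$
\begin{itemize}
\item[(i)]\emph{\cite[Section 4.5]{PW}} The function $f$ is generalized linear-quadratic if and only if $e_rf$ is a polynomial of degree at most two.
\item[(ii)]\emph{\cite[Proposition 12.30]{RW}} The function $f$ is piecewise linear-quadratic if and only if $\gra\partial f$ is a finite union of polyhedra.
\end{itemize}
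\end{fact}

\subsection{Algebraic and analytic tools}

We use the standard properties of semialgebraic sets freely \cite{BCR}.

\begin{fact}\label{fact:BM}\emph{\cite[Chapter IX]{BM}}
A holomorphic function on a polydisc that is algebraic in each variable, for all fixed values of the others, is algebraic.
\end{fact}

\begin{fact}\label{fact:ag}
Let $\Psi:X\to\C^N$ be a dominant morphism, where $X$ is irreducible of dimension $N,$ and let $d=[\C(X):\C(\C^N)].$
\begin{itemize}
\item[(i)]\emph{\cite[Section I]{Harris79}} Over a nonempty Zariski open set, $\Psi$ is a $d$-sheeted covering. Its monodromy group is the Galois group of the field extension.
\item[(ii)]\emph{(Bertini) \cite[Theorem 3.3.1]{Laz}} The preimage of a general line is irreducible.
\end{itemize}
\end{fact}

\begin{fact}\label{fact:up}\emph{(Uniform position) \cite[Chapter III, Section 1]{ACGH}}
The $d$ points in which a general line meets an irreducible plane curve of degree $d$ have monodromy group $\Sym_d.$
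\end{fact}

\begin{fact}\label{fact:span}\emph{\cite[Corollary 18.12]{Harris92}}
An irreducible variety of dimension $n$ and degree $d$ lies in an affine subspace of dimension at most $n+d-1.$
\end{fact}

\begin{fact}\label{fact:omin}\emph{\cite{DM}}
A set that is first-order definable over the real field from the exponential function and restricted analytic functions has finitely many connected components.
\end{fact}

\subsection{Formulas}

\begin{df}\label{df:formula}
A \emph{formula} for a mapping on $B\subseteq\R^N$ is a finite computation tree that returns its exact value at every point of $B.$ The tree may use real constants and the four arithmetic operations, and it may branch on the sign of any computed number. The formula is
\begin{itemize}
\item[(i)]\emph{arithmetic} if it uses nothing else;
\item[(ii)]\emph{entire} if it may also use entire functions that are real on $\R,$ such as $\exp,$ $\sin$ and $\operatorname{erf};$
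\item[(iii)]a \emph{square-root formula} if it may also use the square root on $(0,\infty);$
\item[(iv)]\emph{elementary} if it may also use $\exp,$ $\log$ and $\arctan,$ together with $\sin$ and $\cos$ on bounded open intervals.
\end{itemize}
\end{df}

Elementary formulas include all real powers and, through the polar form, all complex radicals. The bounded intervals in (iv) only serve to exclude infinitely many pieces; see Remark \ref{rem:robust}. A formula of any of these kinds for the proximal mapping gives one of the same kind for $p_f,$ and conversely.

\begin{df}
An analytic mapping of $b=(b_1,\ldots,b_N)$ on a connected open set is \emph{Liouvillian} if, on some polydisc, its components belong to the last of a tower of fields of meromorphic functions
$$\C(b)=E_0\subseteq\cdots\subseteq E_k,\qquad E_j=E_{j-1}(\theta_j),$$
where the coefficients of either $d\theta_j$ or $d\theta_j/\theta_j$ belong to $E_{j-1}.$
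\end{df}

Each $E_j$ is closed under partial differentiation. Exponentials, logarithms, radicals, trigonometric functions and their inverses can all be adjoined by such steps.

Suppose that $B$ is open. A \emph{region} of a formula is a connected component of the interior of the set of inputs that reach a given leaf. A continuous function has constant sign on some open part of any nonempty open set. By induction along the tree, the regions therefore have dense union in $B.$ On each region the output is analytic. If the formula is elementary and $B$ is semialgebraic, then the output is Liouvillian on each region, and there are finitely many regions by Fact \ref{fact:omin}.

The next lemma is classical; see also \cite{Khov}.

\begin{lem}\label{lem:solv}
A finite extension of $\C(b)$ contained in a Liouvillian tower has a solvable Galois group.
\end{lem}
\begin{proof}
Let $K_j$ be the algebraic closure of $\C(b)$ in $E_j.$ If $\theta_j$ is transcendental over $E_{j-1},$ then $K_j=K_{j-1}.$ Otherwise let $Z^m+a_1Z^{m-1}+\cdots+a_m$ be its minimal polynomial. Differentiating and using minimality shows that $\theta_j+a_1/m$ or $\theta_j^m/a_m$ is constant, according to the type of the step. Hence $E_j/E_{j-1}$ is cyclic. Its group preserves $K_j$ and has fixed field $K_{j-1}$ there, so $K_j/K_{j-1}$ is cyclic. A tower of cyclic extensions has a solvable normal closure.
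\end{proof}

\begin{lem}\label{lem:roots}
Let $B\subseteq\R^N$ be open and semialgebraic, and let $\varphi:B\to\R$ be continuous. Suppose that $\prod_{j=1}^mQ_j(b,\varphi(b))=0$ on $B,$ where the $Q_j(b,Z)$ are nonzero polynomials of degree at most four in $Z.$ Then $\varphi$ is semialgebraic and has an elementary formula. If these degrees are at most two, it has a square-root formula.
\end{lem}
\begin{proof}
Taking real or imaginary parts, we may assume that the $Q_j$ are real. Remove from $B$ the zeros of the leading coefficient and of the discriminant of the squarefree part of $\prod Q_j.$ On each of the finitely many remaining components, $\varphi$ is one of the ordered real roots. Taking closures shows that $\varphi$ is semialgebraic.

Choose a nonzero coefficient of each $Q_j,$ and a vector $h$ at which the top-degree homogeneous parts of these coefficients do not vanish. For every $b,$ the polynomial $Q_j(b+\varepsilon h,Z)$ in $(\varepsilon,Z)$ is then nonzero. Given $b\in B,$ some $j$ satisfies $Q_j(b+\varepsilon h,\varphi(b+\varepsilon h))=0$ along a sequence $\varepsilon\downarrow0.$ Divide by the lowest power of $\varepsilon$ and pass to the limit. We find that $\varphi(b)$ is a root of a nonzero member of the finite list of polynomials $\partial_h^kQ_j(b,\cdot).$

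The formula computes the real roots of all nonzero members by the classical formulas for degree at most four, or at most two. It then selects $\varphi(b)$ by the polynomial sign tests that describe the graph of $\varphi.$
\end{proof}

\begin{lem}\label{lem:affine}
A function $f\in\Gamma_0(\R^n)$ is piecewise linear-quadratic if and only if $\gra\partial f$ lies in finitely many affine subspaces of dimension $n.$ In that case $p_f$ has an arithmetic formula on $\R^n\times S_n^{++}.$
\end{lem}
\begin{proof}
Suppose that such subspaces are given. Those on which $x+p$ is not bijective have nowhere dense images. By continuity, $p_f(\cdot,1)$ thus agrees at every point with one of finitely many distinct affine mappings. Choose hyperplanes that contain their pairwise coincidence sets. On each cell of this arrangement $p_f(\cdot,1)$ is affine, so Fact \ref{fact:glq}(ii) applies.

Conversely, let $\gra\partial f$ be a finite union of polyhedra. By Fact \ref{fact:minty}, they have dimension at most $n,$ those of dimension $n$ cover the graph, and $x+Sp$ is bijective on the affine hull of each of the latter. Solve $x+Sp=y$ on each hull by Cramer's rule, and test whether the solution is in the polyhedron.
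\end{proof}

\section{Elementary proximal mappings on $\R$}\label{sec:line}

Let $n=1.$ Wherever $p=p_f(y,t)$ is analytic, differentiating \eqref{eq:lines} gives Burgers' equation
\begin{equation}\label{eq:burgers}
\partial_tp+p\,\partial_yp=0.
\end{equation}
Conversely, an analytic solution is constant along the curves $dy/dt=p,$ so it satisfies locally
\begin{equation}\label{eq:char}
p\big(y+sp(y,t),t+s\big)=p(y,t).
\end{equation}

\begin{prop}\label{prop:burgers}
Let $p$ be a Liouvillian solution of \eqref{eq:burgers} on a connected open set. Then the points $(y-tp,p)$ lie on an irreducible algebraic curve of degree $d\leq4.$ If $p$ belongs to a tower of quadratic extensions of $\C(y,t),$ then $d\leq2.$
\end{prop}
\begin{proof}
We first show that $p(\cdot,t_0)$ is algebraic near some point $b_0=(y_0,t_0).$ Write $b=(y,t),$ and take the least $j$ such that $p$ is algebraic over $E_j.$ The claim is clear if $j=0.$ Otherwise $\theta=\theta_j$ is transcendental over $E=E_{j-1},$ and $d\theta=\chi(\theta)\alpha,$ where $\chi(T)$ is $1$ or $T$ and the form $\alpha$ has coefficients $\alpha_y,\alpha_t\in E.$

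\emph{Step 1: a family of solutions.} Clear denominators in the minimal polynomial of $p$ over $E(\theta)$ to obtain $m\in E[T,Z].$ Choose $b_0$ where $\theta,$ $\alpha$ and the coefficients of $m$ are holomorphic, and where $\theta$ and $\partial_Zm(\theta,p)$ do not vanish. The implicit function theorem gives a holomorphic $\Xi$ near $(b_0,\theta(b_0))$ with
$$m(b;T,\Xi(b,T))=0,\qquad p(b)=\Xi(b,\theta(b)).$$
The function
$$G=\partial_t\Xi+\chi(T)\alpha_t\partial_T\Xi+\Xi\big(\partial_y\Xi+\chi(T)\alpha_y\partial_T\Xi\big)$$
is algebraic over $E(T),$ and $G(b,\theta(b))=0$ by \eqref{eq:burgers}. If $G$ were not identically zero, it would satisfy an equation $\sum a_iG^i=0$ with $a_i\in E[T]$ and $a_0\neq0.$ Substituting $T=\theta$ would contradict the transcendence of $\theta.$ Hence $G\equiv0.$

For small $c\in\C,$ put $\theta_c=\theta+c$ if $\chi=1$ and $\theta_c=(1+c)\theta$ otherwise. Then $d\theta_c=\chi(\theta_c)\alpha,$ so
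$$p_c(b)=\Xi(b,\theta_c(b))$$
solves \eqref{eq:burgers}. For each fixed $b$ near $b_0,$ it is algebraic in $c.$ It does depend on $c.$ Otherwise $m(b;T,p(b))$ would vanish for all $T,$ and $p$ would be algebraic over $E.$

\emph{Step 2: algebraicity.} Put $P(y,c)=p_c(y,t_0).$ By \eqref{eq:char}, $P$ determines $p_c,$ so $\partial_cP\not\equiv0.$ Fix a small $s\neq0.$ Near a point where $\partial_cP\neq0,$ the functions $y$ and $y'=y+sP(y,c)$ are local coordinates on the $(y,c)$-plane. By \eqref{eq:char},
$$y'=y+s\,p_c(y,t_0),\qquad y=y'-s\,p_c(y',t_0+s).$$
For fixed $y,$ the first equation makes $y'$ a nonconstant algebraic function of $c.$ For fixed $y',$ the second makes $y$ a nonconstant algebraic function of $c.$ Thus $c$ is algebraic in each of $y,y'$ separately. By Fact \ref{fact:BM}, it is algebraic in $(y,y').$

It follows that $Q(y,c,P(y,c))=0$ for a nonzero polynomial $Q,$ which we may take not divisible by $c.$ By the identity theorem this holds throughout the domain of $P.$ Setting $c=0$ proves the claim.

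\emph{Step 3: the degree.} By the claim, \eqref{eq:char} and the identity theorem, the Zariski closure of the points $(y-tp,p)$ is a curve $\Gamma.$ It is irreducible, being the closure of an analytic image of a connected open set. Let $d$ be its degree. The extension $\C(y,t,p)/\C(y,t)$ is that of the morphism
$$\Gamma\times\C\to\C^2:\ (x,p,t)\mapsto(x+tp,t),$$
whose fibres are the intersections of $\Gamma$ with lines. By Facts \ref{fact:ag}(i) and \ref{fact:up}, its Galois group is $\Sym_d.$ Lemma \ref{lem:solv} gives $d\leq4.$ In a tower of quadratic extensions the group is a $2$-group, so $d\leq2.$
\end{proof}

\begin{thm}\label{thm:line}
Let $f\in\Gamma_0(\R).$ The mapping $(y,r)\mapsto\Prox_f^r(y)$ has an elementary formula if and only if $\gra\partial f$ lies on finitely many algebraic curves of degree at most four. It has a square-root formula if and only if the degrees can be taken at most two.
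\end{thm}
\begin{proof}
$(\Rightarrow)$ Apply Proposition \ref{prop:burgers} on each of the finitely many regions of a formula for $p_f.$ The regions have dense union and $p_f$ is continuous, so the resulting curves contain $\gra\partial f.$

$(\Leftarrow)$ If the curves are $F_j(x,p)=0,$ apply Lemma \ref{lem:roots} with $Q_j=F_j(y-tZ,Z).$
\end{proof}

Formulas for $|\cdot|^\alpha$ with $\alpha\in\{1,\frac43,\frac32,2,3,4\}$ are tabulated in \cite{CCPW}. We can now give the complete list.

\begin{ex}\label{ex:powers}
For $\alpha\geq1,$ the proximal mapping of $|\cdot|^\alpha$ has an elementary formula in $(y,r)$ if and only if
$$\alpha\in\left\{1,\tfrac54,\tfrac43,\tfrac32,\tfrac53,\tfrac74,2,\tfrac73,\tfrac52,3,4,5\right\}.$$
It has a square-root formula if and only if $\alpha\in\{1,\frac32,2,3\}.$
\end{ex}
\begin{proof}
The case $\alpha=1$ is clear. If $\alpha$ is irrational, the arc $p=\alpha x^{\alpha-1}$ is not algebraic. If $\alpha-1=a/b>0$ in lowest terms, the arc lies on the irreducible curve $p^b=\alpha^bx^a,$ of degree $\max\{a,b\}.$ The other half of the graph is its reflection through the origin.
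\end{proof}

\begin{ex}\label{ex:trans}
The proximal mappings of $e^x,$ $x\log x,$ $\log(1+e^x)$ and $\log\cosh x$ have no elementary formula in $(y,r),$ since the derivatives are not algebraic. That of $\sqrt{1+x^2}$ has one, since $p^2(1+x^2)=x^2.$
\end{ex}

\section{Closed-form proximal mappings on $\R^n$}\label{sec:space}

\subsection{Single-valued continuation}

In this subsection and the next, the prox-parameter is a scalar. We show that the analytic continuation of a proximal mapping cannot be single-valued unless the mapping is affine in the prox-centre.

\begin{df}
A mapping is \emph{single-valued analytic} if it is holomorphic on a set $\Omega=\Omega_k$ of the following kind: $\Omega_0=\C^N$ and $\Omega_{j+1}=\Omega_j\setminus h_j^{-1}(0),$ where $h_j$ is holomorphic on $\Omega_j$ and not identically zero.
\end{df}

Rational mappings are of this kind. So is the expression computed along any path of an entire formula that is followed by some input: remove the zeros of one denominator at a time.

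Removing the zeros of a nonzero holomorphic function does not disconnect a connected complex manifold. By induction, $\Omega$ is connected, $\Omega\cap\R^N$ is dense in $\R^N,$ and the following holds.
\begin{itemize}
\item[$(*)$] If $Y$ is a connected complex manifold and $\Psi:Y\to\C^N$ is holomorphic, then $\Psi^{-1}(\Omega)$ is empty or connected.
\end{itemize}

\begin{thm}\label{thm:rigid}
Let $f\in\Gamma_0(\R^n).$ Suppose that $p_f(y,t)$ agrees, on a nonempty open subset of $\R^n\times(0,\infty),$ with a single-valued analytic mapping $p:\Omega\to\C^n.$ Then $(y-tp,p)$ satisfies throughout $\Omega$ the equations of one $n$-dimensional affine subspace of $\R^{2n}.$
\end{thm}
\begin{proof}
Take $(y_0,t_0)$ in the open set. On a small ball about $y_0,$ the function $u=e_{1/t_0}f$ is analytic. Put $g=\nabla u$ and $H=\nabla^2u.$ It suffices to show that $u$ is quadratic on an open part of the ball, since \eqref{eq:lines} and the identity theorem then give the conclusion. Translate $t$ so that $t_0=0.$ Then
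\begin{equation}\label{eq:carry}
p(y+tg(y),t)=g(y)
\end{equation}
for small $t.$ By $(*),$ this holds for every $t$ for which the left side is defined. We will show that if an eigenvalue of $H$ varies, then two lines carry different values of $p$ to the same point of $\Omega.$

Shrink the ball so that the eigenvalues of $H$ have constant multiplicities. They and their eigenspaces are then analytic. Suppose that an eigenvalue $\kappa$ is not constant. Let $V$ be its eigenspace and $m=\dim V.$ Shrinking again, we have $\kappa\neq0$ and $d\kappa\neq0.$ Put $\tau=-1/\kappa.$ Differentiating the eigenvalue equation gives
\begin{equation}\label{eq:codazzi}
\nabla^3u(e,e',h)=d\kappa(h)\langle e,e'\rangle\qquad(e,e'\in V,\ h\in\R^n).
\end{equation}

\emph{Case 1: at some point, $d\kappa(h)\neq0$ for some $h\in V.$} If there were a unit vector $e\in V$ orthogonal to $h,$ then \eqref{eq:codazzi} would give
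$$d\kappa(h)=\nabla^3u(e,e,h)=\nabla^3u(e,h,e)=0.$$
So $m=1.$ The mapping $(y,t)\mapsto(y+tg(y),t)$ has Jacobian determinant $\det(\Id+tH).$ Near $t=\tau,$ this is $1+t\kappa$ times a nonvanishing factor. At $t=\tau$ the kernel of the derivative is spanned by $(h,0),$ and the determinant has nonzero derivative in that direction. The mapping therefore has a fold there: in suitable local coordinates it is $(z_0,z_1,\ldots,z_n)\mapsto(z_0^2,z_1,\ldots,z_n)$ \cite[Chapter III, Section 4]{GG}.

A nonempty open set of real points thus has two preimages $(y,t)\neq(y',t).$ Choose such a point in $\Omega.$ By \eqref{eq:carry}, $g(y)=g(y').$ Since $y+tg(y)=y'+tg(y'),$ we get $y=y',$ a contradiction.

\emph{Case 2: $d\kappa$ vanishes on $V$ everywhere.} Put
$$a=y+\tau g,\qquad c=u+\tfrac12\tau\|g\|^2.$$
Then
\begin{equation}\label{eq:forms}
da=(\Id+\tau H)\,dy+g\,d\tau,\qquad dc=\langle g,da\rangle-\tfrac12\|g\|^2d\tau.
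\end{equation}
The derivative of $(\tau,a)$ has kernel $V,$ and hence constant rank $k=n-m\geq1.$ Choose local analytic coordinates $(s,w)\in\R^k\times\R^m,$ with $s=(\tau,s')$ and $s'=(s_2,\ldots,s_k),$ such that $(\tau,a)$ depends only on $s$ and is an immersion in $s.$ By \eqref{eq:forms}, $c$ also depends only on $s,$ and
$$\langle g,\partial_ia\rangle=\partial_ic\quad(2\leq i\leq k),\qquad
\|g-\partial_\tau a\|^2=\|\partial_\tau a\|^2-2\partial_\tau c.$$
The vectors $\partial_2a,\ldots,\partial_ka$ are independent. So, for fixed $s,$ the vector $g$ lies on a sphere in an affine subspace of dimension $m+1.$ The centre $o(s)$ of this sphere is the projection of $\partial_\tau a$ onto the subspace. Let $\rho(s)$ be the radius, and let $R(s)$ be a linear isometry of $\R^{m+1}$ onto $\{\partial_2a,\ldots,\partial_ka\}^\perp,$ analytic in $s.$ Then
\begin{equation}\label{eq:centre}
R^\top(o-\partial_\tau a)=0.
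\end{equation}
Since $H=\kappa\Id$ on $V,$ the mapping $w\mapsto g(s,w)$ is an immersion. Hence $\rho>0,$ and this mapping is a local diffeomorphism into the sphere.

We now enlarge the family of lines to the whole sphere. For unit vectors $\omega\in\R^{m+1},$ define
$$v(s,\omega)=o(s)+\rho(s)R(s)\omega,\qquad\Psi(t,s,\omega)=\big(a(s)+(t-\tau)v(s,\omega),\,t\big).$$
Because $y+tg=a+(t-\tau)g,$ equation \eqref{eq:carry} says that $p\circ\Psi=v$ on a nonempty open set of real $(t,s,\omega).$ Both $v$ and $\Psi$ extend holomorphically to the product of $\C,$ a polydisc and the complex quadric $\langle\omega,\omega\rangle=1.$ This product is connected, as $m\geq1.$ By $(*),$
\begin{equation}\label{eq:all}
p\circ\Psi=v\quad\mbox{on }\Psi^{-1}(\Omega).
\end{equation}

Put $\delta=t-\tau,$ and use $(t,s',\delta,\omega)$ as real variables in the source. Fix $\bar s=(\bar\tau,\bar s').$ Near $(a(\bar s),\bar\tau),$ use coordinates $(t,\sigma,z)\in\R\times\R^{k-1}\times\R^{m+1}$ in the target, given by $(a(t,\sigma)+R(t,\sigma)z,\,t).$ The first component of $\Psi$ is
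$$a(t,s')+\delta\,(o-\partial_\tau a+\rho R\omega)+O(\delta^2).$$
By \eqref{eq:centre}, $\Psi$ therefore takes the form
$$\sigma=s'+O(\delta),\qquad z=\delta\zeta,\qquad\zeta=\rho\omega+O(\delta),$$
with $\zeta$ analytic. Consider
$$\Theta(t,s',\delta,\omega)=\big(t,\ \sigma,\ \delta\|\zeta\|,\ \zeta/\|\zeta\|\big).$$
It is the identity on $\{\delta=0\},$ where its third component has $\delta$-derivative $\rho>0.$ So it is a local diffeomorphism at each such point.

Fix a unit vector $\omega_0.$ Let $(t,\sigma)$ be close to $\bar s,$ and let $z\neq0$ be small with $z/\|z\|$ close to $\omega_0.$ Then $(t,\sigma,z)$ has the two preimages
$$\Theta^{-1}\big(t,\sigma,\|z\|,z/\|z\|\big)\quad\mbox{and}\quad\Theta^{-1}\big(t,\sigma,-\|z\|,-z/\|z\|\big)$$
under $\Psi.$ The values of $v$ at these points are close to $o+\rho R\omega_0$ and $o-\rho R\omega_0,$ so they differ. Such points $(t,\sigma,z)$ fill a real open set, which meets $\Omega.$ This contradicts \eqref{eq:all}.

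All eigenvalues of $H$ are thus constant on a ball. There $\Delta u$ and $\sum_{i,j}(\partial_{ij}u)^2$ are constant, so
$$0=\tfrac12\Delta\sum_{i,j}(\partial_{ij}u)^2=\sum_{i,j,l}(\partial_{ijl}u)^2+\sum_{i,j}\partial_{ij}u\,\partial_{ij}\Delta u=\sum_{i,j,l}(\partial_{ijl}u)^2.$$
Hence $u$ is quadratic.
\end{proof}

\subsection{Characterizations of linear-quadratic functions}

Call a mapping \emph{piecewise rational} if, near each point of a dense open set, it agrees with a member of a fixed finite list of rational mappings.

\begin{thm}\label{thm:plq}
For $f\in\Gamma_0(\R^n),$ the following are equivalent:
\begin{itemize}
\item[(i)]$f$ is piecewise linear-quadratic;
\item[(ii)]$(y,r)\mapsto\Prox_f^r(y)$ has an arithmetic formula;
\item[(iii)]$(y,r)\mapsto\Prox_f^r(y)$ has an entire formula;
\item[(iv)]$\Prox_f^r$ is piecewise rational for infinitely many $r>0.$
\end{itemize}
\end{thm}
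\begin{proof}
Lemma \ref{lem:affine} gives (i)$\Rightarrow$(ii), and (ii) clearly implies (iii) and (iv).

(iii)$\Rightarrow$(i) Each leaf that has a region computes one single-valued analytic mapping. Theorem \ref{thm:rigid} gives one affine subspace for that leaf, valid on all its regions. By density and continuity, these finitely many subspaces contain $\gra\partial f.$ Apply Lemma \ref{lem:affine}.

(iv)$\Rightarrow$(i) Using one of the given values of $r,$ we cover $\gra\partial f$ by finitely many irreducible $n$-dimensional varieties, each of which contains a nonempty relatively open subset of the graph. Let $L$ be one of them, with open subset $G.$ By Fact \ref{fact:minty}, every nonempty open part of $G$ is Zariski dense in $L.$ For each of the given values $t=1/r,$ the vector $p$ is a rational function of $x+tp$ on such a part. So $x+tp$ is birational on $L$ for infinitely many $t.$

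Consider the dominant morphism $(x,p,t)\mapsto(x+tp,t)$ on $L\times\C.$ The Zariski open set in Fact \ref{fact:ag}(i) meets all but finitely many of the hyperplanes on which $t$ is constant. Hence the morphism has degree one. It follows that $p_f(y,t)$ is rational on an open set corresponding to points of $G.$ By Theorem \ref{thm:rigid}, an open part of $G$ lies in an $n$-dimensional affine subspace, so $L$ is the complexification of that subspace. Apply Lemma \ref{lem:affine}.
\end{proof}

\begin{cor}\label{cor:glq}
A function $f\in\Gamma_0(\R^n)$ is generalized linear-quadratic if and only if $e_rf$ is a rational function for infinitely many $r>0.$
\end{cor}
\begin{proof}
Necessity is Fact \ref{fact:glq}(i). Conversely, $\Prox_f^r=\Id-\frac1r\nabla e_rf$ is rational for these $r,$ so $f$ is piecewise linear-quadratic. Each of these envelopes is then quadratic on an open set, and hence everywhere. Apply Fact \ref{fact:glq}(i) again.
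\end{proof}

In Theorem \ref{thm:plq}(iv), no finite number of prox-parameters suffices in all dimensions.

\begin{ex}\label{ex:finite}
For every $N,$ there is $f\in\Gamma_0(\R^{2N})$ that is not piecewise linear-quadratic, although $\Prox_f^r$ is piecewise rational for $N$ different values of $r.$
\end{ex}
\begin{proof}
Let $f_0(x)=x_1^3/x_2$ on the cone $0\leq x_1\leq x_2,$ with $f_0(0)=0$ and $f_0=\infty$ elsewhere. With $a=x_1/x_2$ and $b>0,$ we have
$$\nabla^2f_0=\begin{bmatrix}6a&-3a^2\\-3a^2&2a^3\end{bmatrix},\qquad\mbox{and we put}\qquad M_b=\begin{bmatrix}6b&3b^2\\3b^2&2b^3\end{bmatrix}.$$
Thus $f_0\in\Gamma_0(\R^2)$ and $M_b\in S_2^{++}.$ Inside the cone,
$$\nabla f_0(x)+M_bx=x_2(a+b)^2\,(3,\ 2b-a),$$
from which $a$ and $x_2$ are recovered rationally. The part of $\gra\partial f_0$ over the boundary is a finite union of polyhedra. Hence $p_{f_0}(\cdot,M_b^{-1})$ is piecewise rational for every $b>0.$

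Since $dM_b/db=6(1,b)(1,b)^\top,$ the difference $M_{b'}-M_b$ is positive definite for $b'>b.$ Put $T_i=M_i^{-1}$ for $1\leq i\leq N$ and $T_{N+1}=0.$ Then $T_i-T_{i+1}\in S_2^{++}.$ Let $r_i=\lambda^{2i}$ and $\mu_j=\lambda^{2j+1}.$ As $\lambda\to\infty,$ the number $\mu_j/(r_i+\mu_j)$ tends to $1$ if $j\geq i$ and to $0$ otherwise. For large $\lambda,$ the linear system
$$\sum_{j=1}^N\frac{\mu_j}{r_i+\mu_j}\,C_j=T_i\qquad(1\leq i\leq N)$$
therefore has a solution with $C_j$ close to $T_j-T_{j+1},$ and so positive definite. Put $B_j=(\mu_jC_j)^{1/2}$ and
$$f(z_1,\ldots,z_N)=f_0\Big(\sum_jB_jz_j\Big)+\sum_j\frac{\mu_j}2\|z_j\|^2.$$
This function is not piecewise linear-quadratic. The optimality conditions for $z=\Prox_f^{r_i}(y)$ give
$$z_j=\frac{r_iy_j-B_jp}{r_i+\mu_j},\qquad p=p_{f_0}\Big(\sum_j\frac{r_iB_jy_j}{r_i+\mu_j},\ T_i\Big),$$
which is piecewise rational in $y.$
\end{proof}

\subsection{Elementary formulas in a variable metric}

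We now let $S$ range over $S_n^{++}.$ Rank-one changes of $S$ reduce the problem to that of Section \ref{sec:line}.

\begin{lem}\label{lem:galois}
Let $L\subseteq\C^{2n}$ be irreducible of dimension $n$ and degree $d.$ For complex symmetric $S$ and $(x,p)\in L,$ put $\Psi(x,p,S)=(x+Sp,S).$ Then $\Psi$ is dominant of degree $d,$ with Galois group $\Sym_d.$
\end{lem}
\begin{proof}
The points of $L$ at infinity form a projective set of dimension $n-1.$ For each of them, the condition $x+Sp=0$ on $S$ is either impossible or of codimension $n.$ For general $S,$ the centre of the projection $x+Sp$ thus misses the projective closure of $L,$ and the projection is finite of degree $d.$ This proves the first assertion.

Let $W$ be the open set in Fact \ref{fact:ag}(i). Choose a general $(\bar y,S_0)\in W$ and a general $e\in\C^n.$ By Fact \ref{fact:ag}(ii), the curve
$$C=\{(x,p)\in L:\ x+S_0p=\bar y+\sigma e\mbox{ for some }\sigma\in\C\}$$
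is irreducible. The function $\sigma$ has degree $d$ on $C.$ The $d$ points with $\sigma=0$ have different $p,$ so they are separated by $\pi=\langle e,p\rangle.$ Hence $(\sigma,\pi)$ maps $C$ birationally to an irreducible plane curve $\Gamma.$

The fibre of $\Psi$ over $(\bar y+\sigma'e,\ S_0+see^\top)$ consists of the points of $C$ with $\sigma+s\pi=\sigma'.$ For general $(\sigma',s),$ the base point is in $W,$ and the fibre is identified with the intersection of $\Gamma$ with a general line. So $\Gamma$ has degree $d.$ By Fact \ref{fact:up}, loops in the $(\sigma',s)$-plane already produce every permutation of the fibre.
\end{proof}

\begin{prop}\label{prop:local}
Let $f\in\Gamma_0(\R^n),$ and suppose that $p=p_f$ is Liouvillian on a connected open set $U\subseteq\R^n\times S_n^{++}.$ Then the points $(y-Sp,p),$ for $(y,S)\in U,$ lie on an irreducible variety of dimension $n$ and degree $d\leq4.$ If the components of $p$ belong to a tower of quadratic extensions of $\C(y,S),$ then $d\leq2.$
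\end{prop}
\begin{proof}
Choose $(y_0,S_0)\in U$ where the generators of the tower are holomorphic and none of the finitely many denominators used in its description vanishes. For $y$ near $y_0$ and $e\in\R^n,$ restriction of the tower shows that
$$\pi(\sigma,s)=\big\langle e,\ p(y+\sigma e,\ S_0+see^\top)\big\rangle$$
is Liouvillian near $(0,0).$ By \eqref{eq:lines}, $\partial_s\pi+\pi\partial_\sigma\pi=0.$ Put $P=p(\cdot,S_0)$ and
$$g(y,e,\sigma)=\langle e,P(y+\sigma e)\rangle.$$
By Proposition \ref{prop:burgers}, for each $(y,e)$ the fifteen functions $\sigma^ig^j$ with $i+j\leq4$ are linearly dependent as functions of $\sigma.$ All $15\times15$ minors of their matrix of Taylor coefficients therefore vanish identically in $(y,e).$ So $g$ is algebraic over $\mathcal M(\sigma),$ where $\mathcal M$ is the field of meromorphic functions of $(y,e)$ on a polydisc. The same holds for the derivatives of $g,$ and hence for
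$$P_i(y+\sigma e)=\partial_{e_i}g-\sigma\,\partial_{y_i}g.$$
Choose an open set of $(y,e)$ on which the resulting polynomial equations have holomorphic coefficients and are nonzero. Near a suitable point, $P$ is then algebraic along all lines in $n$ independent directions. By Fact \ref{fact:BM}, $P$ is algebraic.

By \eqref{eq:lines} and the identity theorem, the Zariski closure $L$ of the points $(y-Sp,p)$ has dimension $n.$ It is irreducible because $U$ is connected. The points $(y-Sp,p,S)$ are Zariski dense in the domain of the morphism of Lemma \ref{lem:galois}, by comparison of dimensions. So $\C(y,S,p)/\C(y,S)$ has Galois group $\Sym_d,$ where $d=\deg L.$ By Lemma \ref{lem:solv}, $d\leq4.$ In the quadratic case $\Sym_d$ is a $2$-group, so $d\leq2.$
\end{proof}

\begin{thm}\label{thm:metric}
For $f\in\Gamma_0(\R^n),$ the following are equivalent:
\begin{itemize}
\item[(i)]$(y,M)\mapsto\Prox_f^M(y)$ has an elementary formula on $\R^n\times S_n^{++};$
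\item[(ii)]$(y,r,A)\mapsto\Prox_{f+q_A}^r(y)$ has an elementary formula on $\R^n\times(0,\infty)\times S_n^+;$
\item[(iii)]$\gra\partial f$ lies in finitely many irreducible varieties of dimension $n$ and degree at most four.
\end{itemize}
The same equivalences hold for square-root formulas and degree at most two.
\end{thm}
\begin{proof}
(i)$\Leftrightarrow$(ii) With $M=r\Id+A,$ we have $\Prox_{f+q_A}^r(y)=\Prox_f^M(rM^{-1}y).$ Every $M\in S_n^{++}$ has this form with $r=1/\operatorname{tr}M^{-1}$ and $A\in S_n^+.$

(i)$\Rightarrow$(iii) Apply Proposition \ref{prop:local} on each of the finitely many regions, and use density and continuity.

(iii)$\Rightarrow$(i) By Lemma \ref{lem:galois}, on a variety of degree $d$ each coordinate of $p$ satisfies a nonzero polynomial equation of degree at most $d,$ with coefficients polynomial in $(x+Sp,S).$ Apply Lemma \ref{lem:roots} to each coordinate of $p_f.$

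The same arguments prove the square-root statement.
\end{proof}

A function with these properties departs from the linear-quadratic case in very few directions, however large $n$ is.

\begin{cor}\label{cor:three}
Let $f$ satisfy the conditions of Theorem \ref{thm:metric}, and let $r>0.$ Near each point of a dense open set, $e_rf$ is the sum of a quadratic and a function of at most three linear forms. In the square-root case, one linear form suffices.
\end{cor}
\begin{proof}
Put $u=e_rf.$ By Lemma \ref{lem:roots}, $\nabla u$ is semialgebraic, and so analytic on a dense open set. On a ball in that set, the graph of $\nabla u$ lies in a linear image of one of the given varieties, say of degree $d.$ By Fact \ref{fact:span}, it satisfies at least $n-d+1$ independent affine equations
$$\langle h,\nabla u(y)\rangle=\langle a,y\rangle+c,$$
which we may take real. Their vectors $h$ are independent, since no nontrivial affine equation in $y$ holds on a ball. Subtract from $u$ its second-order Taylor polynomial at the centre. The remainder has zero derivative along each $h,$ so it depends on at most $d-1$ linear forms.
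\end{proof}

\begin{rem}\label{rem:robust}
Propositions \ref{prop:burgers} and \ref{prop:local} also apply to formulas that use $\sin$ and $\cos$ on all of $\R,$ the error function, or other analytic functions defined by quadratures. The degree bound then holds locally on a dense open subset of $\gra\partial f,$ possibly with infinitely many varieties. The nonexistence of elementary formulas in our examples therefore persists for these operations.
\end{rem}

\section{Applications}\label{sec:app}

\subsection{Exact computation with rational numbers}

The next result does not depend on any notion of formula. It uses Hilbert's irreducibility theorem in the following form: if $Q\in\Q[b,Z]$ is irreducible and involves $Z,$ then $Q(b,\cdot)$ is irreducible over $\Q,$ of the same degree in $Z,$ for a set of rational $b$ that is dense in the usual topology \cite[Chapter 3]{Serre}.

\begin{thm}
Let $f\in\Gamma_0(\R^n)$ have a semialgebraic subdifferential. If $\Prox_f^r(y)\in\Q^n$ for all $y\in\Q^n$ and all rational $r>0,$ then $f$ is piecewise linear-quadratic.
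\end{thm}
\begin{proof}
The mapping $p_f(y,t)$ is semialgebraic. So it is analytic and algebraic on each of finitely many connected open sets with dense union. On one of them, a coordinate of $p_f$ satisfies an irreducible equation $Q(y,t,Z)=0,$ unique up to a scalar. Rational points are dense in the graph of this coordinate. They impose rational linear conditions on the coefficients, so $Q$ can be taken rational.

Every rational specialization in the open set has a rational root. By Hilbert's theorem, $Q$ has degree one in $Z.$ Hence $p_f$ is rational on each of the open sets. Apply Theorem \ref{thm:rigid} and Lemma \ref{lem:affine}.
\end{proof}

\subsection{Some standard functions}

For a scalar prox-parameter, the proximal mapping of $\sum_i\varphi_i(x_i)$ acts coordinatewise. That of $\varphi(\|x\|),$ with $\varphi\in\Gamma_0(\R)$ even, acts along lines through the origin. Theorem \ref{thm:line} therefore decides both classes in every dimension. Symmetry gives further cases.

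\begin{ex}
For $n\geq2,$ the proximal mapping of $f(x)=\log\sum_ie^{x_i}$ has no elementary formula in $(y,r).$
\end{ex}
\begin{proof}
Subtracting the mean of the $x_i$ from $f$ only translates the prox-centre. The resulting function is invariant under translations along $(1,\ldots,1)$ and under permutations of the last $n-1$ coordinates. Its proximal mapping thus preserves the line spanned by $(n-1,-1,\ldots,-1),$ and agrees there with that of its restriction. The restriction is $\log(e^{\kappa\sigma}+n-1)$ plus a linear function of $\sigma,$ with $\kappa\neq0.$ Its derivative is not algebraic, so Theorem \ref{thm:line} applies.
\end{proof}

\begin{ex}
When the metric is an input, the proximal mappings of $\|x\|$ and of $-\sum_i\log x_i$ have elementary formulas if and only if $n\leq2.$ The projection onto the second-order cone in $\R^3$ also has one, and it requires all three linear forms in Corollary \ref{cor:three}.
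\end{ex}
\begin{proof}
For the norm with $n\geq2,$ the nonlinear piece is the irreducible variety $\{(\rho\omega,\omega):\langle\omega,\omega\rangle=1\}.$ In an orthonormal eigenbasis of $S,$ the equation $x+Sp=y$ becomes $\sum_iy_i^2/(\rho+s_i)^2=1.$ It has $2n$ solutions in general, so the degree is $2n$ by Lemma \ref{lem:galois}. For the barrier, the variety is a product of $n$ conics and has degree $2^n.$

For the cone, the nonlinear piece consists of the pairs $\big(\alpha(1,\omega),\beta(-1,\omega)\big)$ with $\alpha,\beta\geq0$ and $\omega$ on the unit circle. After one change of sign, its Zariski closure is the cone over the Segre product of a line and a conic, which has degree four. This piece spans $\R^6.$ The gradient of a quadratic plus a function of $k$ linear forms has its graph in an affine subspace of dimension $3+k,$ so $k=3.$
\end{proof}

The last example shows that, for $n\geq2,$ a scalar prox-parameter does not even force algebraicity.

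\begin{ex}\label{ex:involute}
Identify $\R^2$ with $\C.$ Let $K$ be the convex hull of the arc $\gamma(s)=e^{is}(1-is),$ $1\leq s\leq2,$ of the involute of the unit circle. The outer normal ray at $\gamma(s)$ consists of the points $y=e^{is}(1-i\rho)$ with $\rho>s.$ On an open set, and for every $r,$ the proximal mapping of the indicator function of $K$ is thus
$$y\mapsto\gamma\Big(\arg y+\arctan\sqrt{\|y\|^2-1}\Big),$$
which is elementary. Yet the arc is not algebraic, since its analytic continuation is a spiral that meets a line infinitely often.
\end{ex}

\section{Conclusion}\label{sec:conc}

Generalized linear-quadratic functions are the only members of $\Gamma_0(\R^n)$ with rational Moreau envelopes for infinitely many prox-parameters. Their piecewise versions are the only ones whose proximal mapping, as a function of the prox-centre and the prox-parameter, can be written with arithmetic operations and entire functions. On $\R,$ and on $\R^n$ with a variable metric, an elementary formula exists exactly when the graph of the subdifferential consists of finitely many algebraic pieces of degree at most four.

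Two questions remain open here. One is to classify the elementary proximal mappings for $n\geq2$ with a scalar prox-parameter. The other is whether, in Theorem \ref{thm:plq}(iv), a finite number of prox-parameters depending only on $n$ is enough.

\end{document}
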